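# Robust Routing in Changing Acyclic Topologies: a 2-Approximation and a Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Résumé** Un opérateur maintient un chemin entre deux sommets d'un réseau dont les $s$ états successifs sont connus à l'avance. Il paie le poids de chaque chemin, ainsi que l'installation et la désinstallation des arcs, dont les coûts ne dépendent pas du temps. Nous montrons que, si la réunion des états est sans circuit, le problème admet une 2-approximation polynomiale et un schéma d'approximation quasi-polynomial. Ce cas reste fortement NP-difficile. Lorsque les arcs peuvent disparaître, un seul arc retour rend le problème NP-difficile à approcher à un facteur $s^{1-\varepsilon}$ près.

**Abstract** An operator maintains a path between two nodes of a network whose $s$ successive states are known in advance. The operator pays the weight of each path, and time-independent costs for installing and uninstalling arcs. Berthomé, Gastal and Lisser gave an $s$-approximation for growing networks. We show that, if the union of the states is acyclic, the problem has a polynomial-time 2-approximation and a quasi-polynomial-time approximation scheme. The number of states is unbounded, arcs may appear and disappear, and the nonnegative weights may vary arbitrarily. The acyclic case is strongly NP-hard, even for growing networks with constant transition costs. When arcs may disappear, a single backward arc makes the problem NP-hard to approximate within $s^{1-\varepsilon}$.

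## 1 Introduction

When a network evolves, a route that was once the best may become expensive or unavailable, and replacing it has a price. Berthomé, Gastal and Lisser [3] modelled this trade-off as *Robust Routing in Changing Topologies* ($RRCT$). They proved NP-completeness, gave an $s$-approximation for a growing sequence of $s$ graphs, and asked how the transition costs affect the complexity, in particular when they are constant. Their algorithm keeps the first path forever. This leaves open whether one can decide when and where to reroute with a loss that does not grow with the horizon.

Such problems are now called *multistage*, and three objectives have been studied. The first, which is ours, adds solution costs and transition costs ([6, 10]). Under it, minimum cut stays polynomial and vertex cover stays 2-approximable [2], whereas spanning tree has a logarithmic approximation threshold and perfect matching is hard within a polynomial factor [10]. The second bounds each transition separately. For paths, it is NP-hard already with two graphs [7]. The third requires shortest paths and maximizes the number of edges kept. Its known ratio depends on the square root of the overlap between consecutive graphs [4]. For paths under the first objective, we know of no earlier constant ratio when $s$ is part of the input, even on acyclic networks.

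In this paper, we prove that if the union of the graphs is acyclic, then $RRCT$ can be approximated within 2 in polynomial time and within $1+\varepsilon$ in quasi-polynomial time. The sequence need not be growing. The starting point is that, when time is drawn horizontally and a topological order vertically, a sequence of paths is a tiling of a rectangle by rectangles. A tile cannot be cut horizontally, but it can be cut vertically for the price of one reinstallation.

This allows us to adapt tools developed for independent sets of rectangles. The dynamic program over regions with few corners, and its analysis by planar separators, go back to Adamaszek and Wiese [1]; see also Har-Peled [11]. Protecting the rectangles attached to the boundary is an idea of Mitchell [14]. Our Lemma 3 is a version for tilings of the line-partitioning lemma of Gálvez et al. [8], and follows their choice of cut. In those works a crossed rectangle is discarded. Here all its pieces must be kept, and some tiles may never be crossed.

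Section 2 defines the problem and Section 3 gives the hardness results. Section 4 presents the tiling formulation and the dynamic program. Section 5 proves the two approximation theorems, shows that the first analysis is tight, and gives a consequence for walks in networks with cycles. Section 6 lists open questions.

## 2 The Robust Routing in Changing Topologies Problem

### 2.1 Definition

Let $G_t=(V,E_t)$, $1\le t\le s$, be digraphs, each containing a path from $o$ to $d\neq o$. We call $t$ a *stage*, and write $G=(V,E)$ for the union of these graphs. Parallel arcs are allowed. We are given weights $w_t:E_t\to\mathbb N$, installation costs $\iota:E\to\mathbb N$ and uninstallation costs $\delta:E\to\mathbb N$, all extended additively to sets of arcs. We put $c=\iota+\delta$.

A solution is a sequence $X=(X_1,\dots,X_s)$, where $X_t$ is a simple $o$–$d$ path of $G_t$. Its cost is $\varphi(X)=W(X)+T(X)$, where

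$$W(X)=\sum_{t=1}^s w_t(X_t),\qquad T(X)=\sum_{t=1}^{s-1}\big(\delta(X_t\setminus X_{t+1})+\iota(X_{t+1}\setminus X_t)\big).$$

Problem $RRCT$ is to minimize $\varphi$. Its decision version is the following.

**Decision Problem ($RRCTd$)**
**Instance:** the data above and an integer $b$.
**Question:** Is there a solution $X$ with $\varphi(X)\le b$?

An instance is *acyclic* if the union $G$ has no directed cycle. It is *growing* if $E_1\subseteq\dots\subseteq E_s$ and, for some $w:E\to\mathbb N$, we have $w_1=w+\iota$ and $w_t=w$ for $t\ge2$. Growing instances are those of [3]; the term $\iota$ in $w_1$ pays for installing the first path.

### 2.2 Example

Let $V=\{0,1,2,3\}$, $o=0$, $d=3$ and $\iota=\delta=1$, with zero weights. Consider the paths $X_1=(0,2,3)$, $X_2=(0,1,2,3)$ and $X_3=(0,1,3)$. Each transition changes three arcs, so $\varphi(X)=6$. Table 1 shows which arc spans each gap between consecutive vertices.

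| gap | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| 2–3 | (2,3) | (2,3) | (1,3) |
| 1–2 | (0,2) | (1,2) | (1,3) |
| 0–1 | (0,2) | (0,1) | (0,1) |

**Table 1.** A solution seen as a tiling

The five arcs form five rectangles. No straight line divides the table without crossing one of them. Thus a solution need not split into independent parts, either at a vertex or at a date.

## 3 Problem Complexity

The reduction of [3] uses directed cycles and transition costs of different magnitudes. We show that hardness requires neither when $s$ is unbounded. The grid encoding of cliques is due to Marx [13].

**Theorem 1.** *Fix constants $\iota,\delta\in\mathbb N$, not both zero. Problem $RRCTd$ is strongly NP-complete on growing acyclic instances in which all arcs have these transition costs. Unless $\mathrm{FPT}=\mathrm{W}[1]$, these instances have no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)$ times a fixed polynomial.*

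*Proof.* Membership in NP is clear. Given a graph $\Omega$ with at least one edge and an integer $K\ge2$, deciding whether $\Omega$ has a $K$-clique is NP-hard [9] and W[1]-hard for the parameter $K$ [5].

A *position* is a pair $(i,j)\in\{1,\dots,K\}^2$. Its *labels* are the pairs $(\alpha,\beta)$ of vertices of $\Omega$ such that $\alpha=\beta$ if $i=j$, and $\alpha\beta$ is an edge if $i\ne j$. For each label of each position, create an arc of weight 0 with two new endpoints, both of *level* $i+j$. These arcs are always present. Give $o$ level 1 and $d$ level $2K+1$.

Let $s=2K$, and let $D_t$ be the set of positions with $i-j+K\in\{t-1,t\}$. Sorted by level, $D_t$ is a path in the $K\times K$ grid. Each position belongs to exactly two sets $D_t$, which are consecutive. Any two neighbouring positions are consecutive in some $D_t$.

At stage $t$, add the following *connectors*, each entering a label arc at its tail or leaving it at its head:

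- from $o$ to the label arcs of the first position of $D_t$, and from those of the last position to $d$;
- for $(i,j),(i,j+1)\in D_t$, from each label arc of the former to each label arc of the latter with the same $\alpha$;
- for $(i,j),(i+1,j)\in D_t$, likewise with the same $\beta$.

Put $A=3K^2+2K$ and $\Lambda=cA+1$. A connector added at stage $t$ from level $y$ to level $y'$ has weight $(y'-y)(s-t)\Lambda$. Connectors increase the level, so the instance is acyclic.

Call $X$ *regular* if each $X_t$ uses only connectors added at stage $t$. Along any $o$–$d$ path the level increases by $2K$. Hence $\sum_t w(X_t)$ equals $W_0=2K\Lambda\sum_t(s-t)$ if $X$ is regular, and is at least $W_0+\Lambda$ otherwise.

In a regular solution, $X_t$ selects one label for each position of $D_t$. Counting the first path, the solution installs $\sum_t(|D_t|+1)=2K^2+2K$ connectors. It also installs at least $K^2$ label arcs, with equality exactly when each position has the same label at its two stages. Since $X_s$ has three arcs, there are three fewer uninstallations than installations.

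Let $b=W_0+cA-3\delta$. By the above, a solution of cost at most $b$ exists if and only if all positions can be labelled in the form $(\alpha_i,\beta_j)$. The diagonal forces $\alpha_i=\beta_i$, and the other positions then say that $\alpha_1,\dots,\alpha_K$ form a clique.

All numbers are polynomial in $K$, which gives strong NP-hardness. Moreover, an approximation with $\varepsilon=1/(b+1)$ decides the instance, and this $\varepsilon$ depends only on $K$. □

The next theorem shows that our approximation results do not survive one backward arc. Its instances are not growing.

**Theorem 2.** *Fix $0<\varepsilon<1$ and constant transition costs as above. It is NP-hard to approximate $RRCT$ within $s^{1-\varepsilon}$, even if deleting one arc makes $G$ acyclic.*

*Proof.* We reduce from 3-colourability [9] of a graph with vertices $1,\dots,p$, $p\ge3$, and $m\ge1$ edges. There are $q$ rounds, each with one stage per edge, so $s=qm$. For each vertex $i$ and colour $\gamma$, create a path $Q_{i\gamma}$ of $s$ arcs, always present. Add vertices $o,d,z,z'$ and a permanent arc $(z,z')$. Let $w_1=\iota$, and $w_t=0$ for $t\geq2$.

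At a stage for the edge $ij$, $i<j$, add connecting arcs so that the $o$–$d$ paths are exactly the following. They leave $o$, traverse some $Q_{i\gamma}$, then some $Q_{j\gamma'}$ with $\gamma'\ne\gamma$, and then $(z,z')$. Next they traverse one path $Q_{l\gamma''}$ for each $l\notin\{i,j\}$, in increasing order of $l$, and reach $d$.

In the order $o$, $z'$, the paths of vertex 1, …, the paths of vertex $p$, $z$, $d$, only $(z,z')$ goes backward. Each $X_t$ defines a colouring that is proper on the current edge, and has $p+3$ arcs outside the paths $Q_{i\gamma}$.

Keeping a proper colouring throughout costs at most $cps+c(p+3)s$. If there is no proper colouring, some vertex changes colour within each round, so the cost is at least $cqs$. The ratio is $s/(m(2p+3))$, which exceeds $s^{1-\varepsilon}$ when $q>(m(2p+3))^{1/\varepsilon}$. □

## 4 Mathematical formulations

Until Section 5.4, instances are acyclic. Number the vertices in topological order and discard those before $o$ or after $d$. Thus $V=\{0,\dots,n\}$, $o=0$ and $d=n$. Put $N=\max\{4,ns\}$.

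### 4.1 Formulation of *RRCT* as a tiling problem

The *box* $[0,s]\times[0,n]$ is divided into unit squares. Column $t$ lies between abscissas $t-1$ and $t$, and row $y$ between heights $y-1$ and $y$. A *region* is any set of squares of the box.

A *tile* is a triple $(e,a,b)$ with $0\le a<b\le s$ and $e=(u,v)\in E_{a+1}\cap\dots\cap E_b$. It occupies the rectangle $[a,b]\times[u,v]$, and its *price* is

$$\sum_{t=a+1}^b w_t(e)+\iota(e)\,\mathbf 1_{a>0}+\delta(e)\,\mathbf 1_{b<s}.$$

Priced time intervals of this kind also appear in [10]. The tile is *outer* if $a=0$ or $b=s$, and *inner* otherwise. It *crosses* the abscissa $x$ if $a<x<b$. *Cutting* it at such an integer $x$ replaces it by $(e,a,x)$ and $(e,x,b)$, and raises the total price by exactly $c(e)$.

A *tiling* of a region is a set of tiles whose rectangles partition it.

**Lemma 1.** *Every solution $X$ gives a tiling of the box of price $\varphi(X)$, in which the sum of $c(e)$ over the inner tiles is at most $T(X)$. Conversely, every tiling of the box gives a solution whose cost is at most its price.*

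*Proof.* Take one tile for each arc and each maximal interval of stages during which $X$ uses it. The intervals $[u,v]$ of the arcs of $X_t$ partition $[0,n]$, so this is a tiling. Its prices add up to $\varphi(X)$, and each inner tile contributes $c(e)$ to $T(X)$.

Conversely, the tiles meeting column $t$, read upwards, form an $o$–$d$ path $X_t$ of $G_t$. An arc of $X_{t+1}\setminus X_t$ has a tile starting at $t>0$, which pays for its installation. Uninstallations are paid in the same way. □

Outer tiles will never be cut, since their price need not cover $c(e)$.

### 4.2 A restriction solved by dynamic programming

For a region $P$ and an integer point $p$, let $\partial P(p)$ be the number of squares of $P$ immediately north-east or south-west of $p$, minus the number immediately north-west or south-east. We call $p$ a *corner* of $P$ if $\partial P(p)\neq0$, and write $\kappa(P)$ for the number of corners.

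A rectangle has four corners. For disjoint unions, $\partial$ is additive, so $\kappa$ is subadditive. Also, $P$ can be recovered from $\partial P$ by partial sums.

A tiling of $P$ is *$k$-decomposable* if $\kappa(P)\le k$ and the tiling either has exactly one tile or is the disjoint union of two $k$-decomposable tilings.

**Lemma 2.** *For $k\ge4$, a cheapest $k$-decomposable tiling of the box can be computed in time $N^{O(k)}$ times a polynomial in the input size.*

*Proof.* There are $N^{O(k)}$ regions with at most $k$ corners, and they can be listed through $\partial P$. Process them by increasing area. Let $\mathrm{OPT}(P)$ be the minimum of the prices of the tiles occupying exactly $P$, and of the sums $\mathrm{OPT}(P_1)+\mathrm{OPT}(P_2)$ over the partitions of $P$ into two nonempty listed regions. An empty minimum is $+\infty$. This recurrence follows the definition of $k$-decomposability. □

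Both of our algorithms apply Lemma 2 and convert the result by Lemma 1. They differ only in the value of $k$.

## 5 Approximation Results

### 5.1 A polynomial 2-approximation

**Lemma 3.** *Any tiling of the box can be made 20-decomposable by cutting no outer tile and each inner tile at most once.*

*Proof.* A *shape* is given by an interval of rows and two functions $L\le R$ from these rows to $\{0,\dots,s\}$. In row $y$ it contains the squares between abscissas $L(y)$ and $R(y)$. A *step* of $L$ or $R$ is a maximal interval of rows on which that function is constant. The *size* of the shape is the total number of steps of $L$ and $R$. Each step draws a vertical segment, and each corner is an end of one of these segments. So a shape of size at most 5 has at most 10 corners.

A tile $(e,a,b)$ in a shape is *left-anchored* if $a=L(y)$ on all its rows, and *right-anchored* if $b=R(y)$ on all its rows. We prove the following statement.

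> Any tiling of a nonempty shape $P$ of size at most 5 can be made 20-decomposable by cutting no anchored tile and every other tile at most once.

This suffices, since the box has size 2 and its anchored tiles are the outer ones.

We use induction on the number of squares plus the number of rows. A single tile needs no cut. If some row is empty, apply induction to the shapes above and below it. So assume that there are at least two tiles and no empty row. Let $L$ have $\lambda$ steps and $R$ have $\rho$ steps. By symmetry, assume $\lambda\ge\rho$.

*Choice of the cut.* Choose a step $J$ of $L$, neither the lowest nor the highest if $\lambda\ge3$. Let $\ell$ be the value of $L$ on $J$. A left-anchored tile with a row in $J$ has all its rows in $J$.

- If there are such tiles, let $f$ be one that reaches farthest right. Let $x$ be its right abscissa and $Y_0$ its set of rows.
- Otherwise, let $x=\ell$ and $Y_0=J$, and let $f$ be empty.

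Call a row $y$ *open* if $L(y)\le x\le R(y)$ and no anchored tile crosses $x$ in this row. The rows of $Y_0$ are open. Let $I$ be the maximal interval of open rows containing $Y_0$.

The rows of a tile crossing $x$ are all open if the tile is not anchored, and none is open if it is. Hence they lie either all in $I$ or all outside $I$. None of them is in $Y_0$.

Let $P^+$ and $P^-$ be the portions of $P$ above and below $I$. Suppose $P^+$ is nonempty, and let $y$ be its lowest row. This row is not open, so we can give $P^+$ one of two types:

- *left type*: $x<L(y)$, or a left-anchored tile crosses $x$ in row $y$;
- *right type*: $x>R(y)$, or a right-anchored tile crosses $x$ in row $y$.

In the left type, $y\notin J$, because $x\ge\ell$ and because of the choice of $f$. Then $P^+$ lies entirely above $J$. The same definitions and remarks apply symmetrically to $P^-$.

Divide $P$ into $f$ and three shapes:

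- $U^+$ consists of the squares left of $x$ in the rows of $I$ above $Y_0$, together with $P^+$ if it has right type;
- $U^-$ is defined symmetrically below $Y_0$;
- $M$ consists of the squares right of $x$ in the rows of $I$, together with those of $P^+,P^-$ that have left type.

*Effect on the tiles.* Cut at $x$ every tile that crosses $x$ within $I$. These tiles are not anchored in $P$. The left piece of each is right-anchored in $U^+$ or $U^-$, and its right piece is left-anchored in $M$.

Every other tile lies in a single part. This is clear unless the tile has rows both inside and outside $I$. Suppose it meets both $I$ and $P^+$. Then it does not cross $x$.

If $P^+$ has right type, the squares right of $x$ in its lowest row either do not exist or belong to a tile avoiding $I$. So our tile lies left of $x$. It is not $f$, hence avoids $Y_0$, and lies in $U^+$. If $P^+$ has left type, the tile likewise lies right of $x$. Should it also meet $P^-$, the same argument shows that $P^-$ has left type. So the tile lies in $M$. The case of $P^-$ is symmetric.

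Finally, a tile anchored in $P$ remains anchored in its part.

*Sizes.* The right function of $M$ has at most $\rho$ steps. Its left function equals $x$ on $I$, and elsewhere uses only steps of $L$ other than $J$. So $M$ has size at most $\lambda+\rho$.

The right function of $U^\pm$ has at most $\rho+1$ steps. If $\lambda\ge3$, its left function misses an extreme step of $L$, so its size is at most $\lambda+\rho\le5$. If $\lambda\le2$, then $\rho\le2$ and its size is at most $\lambda+\rho+1\le5$.

*Progress.* We claim that at least two parts are nonempty. This is clear if $f$ is a tile. Otherwise, let $g$ be the leftmost tile in some row of $J$. It starts at $x=\ell$ and is not left-anchored, so $L(y)<x$ for some row $y$ of $g$. All rows of $g$ are open, and therefore lie in $I$. Thus $g$ lies in $M$, and row $y$ contains a square of $U^+$ or $U^-$.

Induction now applies to every nonempty part. It cuts neither the tiles anchored in $P$ nor the pieces just created. There are at most four parts, each with at most 10 corners. Joining them in pairs, and then joining the pairs, gives a 20-decomposable tiling of $P$. □

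**Theorem 3.** *On acyclic instances, one can compute in polynomial time a solution $X$ such that*
$$\varphi(X)\le W(X^*)+2\,T(X^*)$$
*for every solution $X^*$. In particular, $X$ is a 2-approximation.*

*Proof.* Apply Lemma 3 to the tiling of $X^*$. By Lemma 1, the cuts add at most $T(X^*)$ to its price. Lemma 2 with $k=20$ finds a tiling that is no more expensive, and Lemma 1 turns it into $X$. □

### 5.2 A quasi-polynomial approximation scheme

With more corners, we can cut much less. We use three known results.

- **(N)** In a set system of bounded VC-dimension with a probability measure, for every $r\ge2$, some set of $O(r\log r)$ elements meets all sets of measure greater than $1/r$ [12].
- **(G)** A planar graph with no $h\times h$ grid minor has treewidth $O(h)$ [15].
- **(S)** In a graph of treewidth $\tau$ with nonnegative vertex weights, one can delete at most $\tau+1$ vertices and divide the others into two sides, with no edge between them, each having at most $2/3$ of the total weight (see [5, Chapter 7]).

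In the next lemma, tiles carry positive *masses*. When a tile is cut, each piece receives the whole mass of the tile.

**Lemma 4.** *There is a constant $C$ with the following property. Let $r\ge2$ and $k=\lceil C\sqrt{r\log r}\,\rceil$. Consider a tiling of total mass $\mu$ of a region $P$ with $\kappa(P)\le k$. One can cut inner tiles, adding mass at most $k\mu/r$, and divide the resulting tiles into groups so that:*

1. *each group covers a region with at most $k$ corners, and each union of groups a region with at most $5k$ corners;*
2. *each group is a single tile or has mass at most $(2/3+k/r)\mu$.*

*Proof.* *Obstacles and cells.* Associate with each rectangle of squares the set of tiles that share a square with it. On any $m$ tiles this gives $O(m^4)$ different sets, so the VC-dimension is bounded. By (N), there is a set $\mathcal N$ of $O(r\log r)$ tiles such that any rectangle avoiding $\mathcal N$ shares squares with tiles of total mass at most $\mu/r$.

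Call the tiles of $\mathcal N$ and all outer tiles *obstacles*. Let $F$ be the set of squares of $P$ outside the obstacles. In each column, divide $F$ into maximal vertical runs. Merge the runs that occupy the same rows in consecutive columns. We call the resulting rectangles *cells*.

Each cell meets tiles of total mass at most $\mu/r$. If a tile meets a cell, their intersection has the full height of the tile.

Let $H$ be the graph whose vertices are the obstacles, the cells and the corners of $P$. Two rectangles are adjacent if they share a boundary segment of positive length. A corner is adjacent to the rectangles containing it. Draw the edges from the centres of the rectangles to the corners, or through the midpoints of the shared segments. This shows that $H$ is planar. It stays planar if we add a vertex outside the box adjacent to all outer tiles.

*The cells form few cycles.* Consider only the drawing of the subgraph induced by the cells. It lies in the interior of $F$. We claim that it has at most $|\mathcal N|+k$ bounded faces.

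Adjacent cells share a vertical segment. Each end of this segment is a corner of one of the two cells, so by maximality of the runs it touches a unit square not in $F$. The segment meets the drawing only at its midpoint. Hence every face incident with an edge contains a unit square not in $F$.

In a bounded face, take the leftmost such square $\sigma$, choosing the lowest in case of a tie. The other three squares at its lower left corner $p$ are in $F$. The square $\sigma$ is not in an outer tile, since outer tiles lie in the unbounded face. So $p$ is either the lower left corner of a tile of $\mathcal N$ or a corner of $P$. Different faces give different points $p$, which proves the claim.

We can therefore delete at most $|\mathcal N|+k$ cells so that the remaining cells induce a forest. Let $Z$ consist of the deleted cells, the tiles of $\mathcal N$ and the corners of $P$. Then $|Z|\le2(|\mathcal N|+k)$, and every cycle of $H$ contains a vertex of $Z$ or an outer tile.

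*The treewidth of $H$.* Suppose $H$ has an $h\times h$ grid minor, $h\ge4$. Take two interior grid vertices whose branch sets contain outer tiles. Using the added outside vertex, the grid with an extra edge between them is a minor of a planar graph. The grid is a subdivision of a 3-connected graph, so its embedding is unique and the two vertices share a face. It follows that at most four interior branch sets contain outer tiles.

The interior of the grid has $\lfloor(h-2)/2\rfloor^2$ disjoint 4-cycles, and these give disjoint cycles of $H$. Therefore $\lfloor(h-2)/2\rfloor^2\le|Z|+4$. By (G), the treewidth of $H$ is $O(\sqrt{r\log r+k})$, with an absolute implied constant.

*Separation.* Apply (S) twice. The first time, each tile designates one of its squares and gives its mass to the rectangle of $H$ containing that square. The second time, each corner of $P$ has weight 1 and the rectangles have weight 0.

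Let $S$ be the union of the two deleted sets. For $C$ large enough, $|S|\le k/12$. Intersecting the sides divides $H-S$ into four *classes* with no edges between them. Each class has at most $2/3$ of each total weight.

For each cell of $S$ and each tile meeting it, detach their intersection by at most two cuts. Only inner tiles are cut, and the added mass is at most $2|S|\mu/r\le k\mu/r$. Each resulting tile lies in a rectangle of $S$ or avoids all of them. In the latter case, being connected, it lies within the rectangles of one class. Form one group for each rectangle of $S$ and one for each class, and discard empty groups.

The group of an obstacle is a single tile, and the group of a cell has mass at most $\mu/r$. In the group of a class, the pieces containing a designated square have mass at most $2\mu/3$. The other pieces weigh at most the added mass. This proves property 2.

*Corners.* Let $U$ be the region of a class, and let $P'$ be $P$ minus the rectangles of $S$. Let $p$ be a corner of $U$ that is not a corner of a rectangle of $S$.

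If $p$ were not a corner of $P$, then $\partial P'(p)=0$. Around $p$, the region $P'$ would have no square, two squares sharing a side, or four squares. These would all lie in one class, giving $\partial U(p)=0$, a contradiction.

So $p$ is a corner of $P$. As a vertex of $H$ it is adjacent to the class, so it belongs to the class or to $S$. Hence $\kappa(U)\le 2k/3+4|S|\le k$. By subadditivity, any union of groups has at most $4k+4|S|\le5k$ corners. □

**Theorem 4.** *Let $0<\varepsilon\le1$ and $z=\varepsilon^{-1}\log_2N$. On acyclic instances, one can compute deterministically, in time $N^{O(z\log z)}$ times a polynomial in the input size, a solution $X$ such that*
$$\varphi(X)\le W(X^*)+(1+\varepsilon)\,T(X^*)$$
*for every solution $X^*$.*

*Proof.* Take the tiling of $X^*$, and let $\Gamma\le T(X^*)$ be the sum of $c(e)$ over its inner tiles. Give each inner tile mass $1+Nc(e)/\Gamma$ and each outer tile mass 1. If $\Gamma=0$, give all tiles mass 1. There are at most $N$ tiles, so the total mass is at most $2N$.

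Let $\Delta=\lceil\log_{4/3}(2N)\rceil$. Choose $r=\Theta(z^2\log z)$ large enough that the integer $k$ of Lemma 4 satisfies
$$k/r\le\varepsilon/(4\Delta)\le1/12.$$
Then $k=O(z\log z)$.

Start with the whole tiling as one group. In each round, apply Lemma 4 to every group with more than one tile. A new group with more than one tile has at most $3/4$ of the mass of its parent. All masses are at least 1, so only single tiles remain after $\Delta$ rounds. Joining the children of each group one at a time shows that the final tiling is $5k$-decomposable.

Each round multiplies the total mass by at most $1+k/r$. The mass added overall is therefore at most $2N(e^{\varepsilon/4}-1)\le\varepsilon N$. Each cut raises the price by at most $\Gamma/N$ times the mass it adds. So the final price is at most $\varphi(X^*)+\varepsilon\Gamma$. Lemma 2 with parameter $5k$, followed by Lemma 1, gives $X$. □

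In particular, acyclic $RRCT$ is not APX-hard unless NP has quasi-polynomial algorithms.

### 5.3 Tightness for a bounded number of corners

Replacing 20 by a larger constant does not improve the bound on the price used in Theorem 3.

**Proposition 1.** *For all $k$ and $\varepsilon>0$, there is an acyclic instance with positive optimum in which every $k$-decomposable tiling of the box has price at least $2-\varepsilon$ times the optimum.*

*Proof.* Choose $K$ with $K^2/3>k^2+k$. Order the positions $(i,j)\in\{0,\dots,K-1\}^2$ by increasing $i$, then by increasing $j$ for even $i$ and decreasing $j$ for odd $i$. Order the words $(i_1,j_1)\cdots(i_h,j_h)$ lexicographically. The *value* of a word is the integer with base-$K$ digits $j_1\cdots j_h$.

Let $o=0$, $d=2K^{2h}+1$ and $s=2K^h+1$. The $q$-th word receives the arc $(2q-1,2q)$, with $\iota=\delta=1$. If the word has value $x$, its arc is present at stages $x+2,\dots,x+K^h+1$. For every threshold in the range of values, there is then a stage at which exactly the words of value at most that threshold are present. There is also one for the words of value at least that threshold.

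At each stage, arcs of zero cost complete the present arcs, in order, into a single $o$–$d$ path. All weights are zero. The unique solution costs $2K^{2h}$.

Fix a $k$-decomposable tiling, and call a word *intact* if its arc has a single tile. The words with a given prefix of length less than $h$ form $K^2$ *blocks*, indexed by the next position. We claim that some block has no intact word.

Suppose otherwise, and pick the tile of an intact word in each block. Descend in the decomposition towards the side with more picked tiles. We reach a region $Q$ with at most $k$ corners that contains between one third and two thirds of them.

The arcs of a block span an interval of heights $[u,v]$, and these intervals are disjoint. Call the block *clean* if $Q$ has no corner at these heights. At most $k$ blocks are not clean. For a clean block, $Q$ occupies the same columns in all the rows $u,\dots,v+1$.

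Consider two neighbouring positions of the grid. They are either consecutive in our order, or of the form $(i,j),(i+1,j)$. In the second case, the positions between them all have second coordinate greater than $j$, or all have it smaller than $j$. So at some stage both blocks are entirely present and no word between them is. At that stage one tile joins the two blocks, and it lies wholly inside or wholly outside $Q$. If both blocks are clean, their picked tiles are therefore on the same side of $Q$.

The rows and columns of the grid containing only clean blocks form a connected set that misses at most $k^2$ positions. Thus all but $k^2$ picked tiles lie on the same side of $Q$, a contradiction.

By induction on the prefixes, at most $(K^2-1)^h$ words are intact. Every other word contributes at least 4 to the price. The ratio is at least $2-(1-K^{-2})^h$, which tends to 2 as $h$ grows. □

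This proposition concerns the value computed by the dynamic program. It is not a hardness result for $RRCT$.

### 5.4 Networks with cycles

Our algorithms apply to every digraph if the model is changed in two ways. First, routes may be walks, with weights counted with multiplicity. Second, a transition costs the edit distance between the two arc sequences, where inserting $e$ costs $\iota(e)$ and deleting it costs $\delta(e)$. Let $\psi$ be the resulting total cost. For paths, $\psi(X)=\varphi(X)$ whenever consecutive paths traverse their common arcs in the same order.

**Corollary 1.** *In any instance, one can compute in polynomial time a sequence $Y$ of $o$–$d$ walks, not necessarily simple, such that $\psi(Y)\le2\psi(X)$ for every sequence $X$ of paths. For fixed $\varepsilon>0$, the factor $1+\varepsilon$ can be reached in quasi-polynomial time.*

*Proof.* Let $m=s|V|$. Build an acyclic instance on $V\times\{0,\dots,m\}$ with endpoints $(o,0)$ and $(d,m)$. For $1\le y\le m$, each arc $(u,v)$ has a copy from $(u,y-1)$ to $(v,y)$, with the same costs and availability. Add permanent arcs of zero cost from $(v,y-1)$ to $(v,y)$.

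A solution of this instance projects to walks of no greater cost, since the common arcs of consecutive paths give a common subsequence.

Conversely, given $X$, write $X_1$ as a list and perform the optimal edit operations stage by stage, marking deleted items instead of removing them. The final list has at most $m$ items, and each $X_t$ is a sublist. Represent the $y$-th item by its $y$-th copy, and fill the gaps with arcs of zero cost. This gives a solution of cost at most $\psi(X)$. Theorems 3 and 4 complete the proof. □

## 6 Conclusion

On acyclic networks, rerouting can be planned with a loss independent of the horizon: a factor 2 in polynomial time, and $1+\varepsilon$ in quasi-polynomial time. This holds for all nonnegative, time-independent transition costs. Constant transition costs already make the exact problem strongly NP-hard. When arcs may disappear, one backward arc rules out every constant ratio unless P = NP.

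We have not settled whether the acyclic case has a polynomial-time approximation scheme, or any polynomial-time ratio below 2. Proposition 1 shows that allowing a larger constant number of corners is not enough for our analysis. The polynomial in Theorem 3 also has a high degree. It would be useful to know whether the linear or semidefinite relaxations of [3] give a constant ratio on acyclic networks.
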